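# The Parallel Time of Cooperative Reinforcement Learning: Function Approximation and Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast $M$ cooperating agents can learn an episodic decision process of horizon $H$ when they may contact a central server in the middle of an episode. Time is the number of sequential environment steps. For linear mixture MDPs, factored MDPs and every model class of small eluder dimension and metric entropy, we give an algorithm that finds an $\epsilon$-optimal policy in time $\mathcal O(H+H\log S/\log M)$, where $S$ is the number of states. Here $M$ need only be polynomial in the dimension, $H$, $1/\epsilon$ and $\log S$. A matching lower bound holds for all $S\le 2^H$, already in dimension two. Thus the size of the state space, which function approximation removes from the sample complexity, determines the parallel time. We then show that this law fails when the state is hidden. For weakly revealing POMDPs with reachable states and parameters polynomial in $H$, the optimal time with $H^k$ agents is $H^{1+\Theta(1/k)}$, and time $\mathcal O(H)$ takes $2^{\Theta(\log^2H)}$ agents.

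## 1 Introduction

The main reason to run reinforcement learning (RL) on many agents is to finish sooner. The theory of cooperative RL usually expresses this as a linear speedup: $M$ agents that share $K$ episodes do about as well as one agent that plays all $K$. Min et al. (2023) proved such a result for linear MDPs with asynchronous communication. They also noted that their design extends to linear mixture MDPs, and asked about more general function approximation.

A linear speedup cannot continue as $M$ grows, and we ask where it ends. In the protocol of Min et al. (2023) an episode is indivisible, and an agent contacts the server only after finishing one. Under this restriction, polynomially many agents need $\tilde\Omega(H)$ episodes in sequence (Huang et al., 2022), or $\tilde\Omega(H^2)$ steps. However, the episodes of asynchronous agents overlap in time. An agent at step 10 could use what another has just found at step 100.

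Whether this helps is not obvious, because the first agent has already taken actions that the news may show to be wrong. With function approximation the state space is exponentially larger than the team, so the team cannot keep an agent in every state that might turn out to matter.

We show that the cost of these outdated actions is governed by how much the environment can remember about them. An observed state remembers $\log S$ bits, and a team of $M$ agents can guess $\log M$ bits. The ratio of the two is the number of episode lengths that learning takes. A hidden state is far more powerful: it can hold a random fingerprint of many past actions and make the agent itself store the rest.

| Setting | Reference | Downloads | Time |
|---|---|---|---|
| Linear MDP | Huang et al. (2022) | between episodes | $\tilde\Theta(H^2)$ |
| Tabular MDP | Barnea et al. (2026) | between episodes | $\mathcal O(H^2)$ |
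| Linear mixture, factored, low eluder dimension | Theorems 5.1, 5.2 | any step | $\Theta(H+H\log_MS)$ |
| Weakly revealing POMDP | Theorems 5.4, 5.5 | any step | $H^{1+\Theta(1/\log_HM)}$ |

*Table 1. Parallel time with polynomially many agents. One deployment counts as $H$ steps. The first and last upper bounds assume reachability. The third row takes $S\le2^H$, and the last takes all parameters polynomial in $H$.*

Our contributions are the following.

- For every model class of small star number and metric entropy, Algorithm 1 learns in time $7H+10H\log_MS$. This does not depend on the dimension, the number of actions or the accuracy. It is optimal up to a constant factor.
- For weakly revealing POMDPs with reachable states, Algorithm 2 learns in time $3H^{1+1/R}$. Each agent downloads at most $R$ times, and the team has polynomial size for each fixed $R$.
- No polynomial team learns these POMDPs in time $H^{1+o(1)}$, even with unlimited communication. The proof turns the environment into a private-coin verifier with logarithmic memory.

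**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}$ for total variation distance and $\mathbb O^+$ for the pseudoinverse of $\mathbb O$. For finite measures, $\mathrm{KL}(q\|m)=\sum_xq(x)\log(q(x)/m(x))$. Logarithms are natural unless a base is shown, and a tilde hides logarithmic factors.

## 2 Related Work

**Cooperative and deployment-efficient RL.** Dubey and Pentland (2021), Min et al. (2023) and Liang et al. (2026) bound regret and communication for linear MDPs. Huang et al. (2022), Qiao and Wang (2023) and Barnea et al. (2026) show that about $H$ batches of episodes are necessary and sufficient in linear or tabular MDPs. Xiong et al. (2023) bound policy switches for general classes, including undercomplete POMDPs. In all of these works the policy is fixed during an episode.

**Communication during an episode.** Step-level sharing appears in concurrent RL (Dimakopoulou and Van Roy, 2018) and in systems with in-flight weight updates (Piché et al., 2025). The closest published theorem we know is that of Dereniowski et al. (2015): a team polynomially larger than a deterministic graph explores it in time proportional to its radius. We treat stochastic dynamics, teams much smaller than the state space, and hidden states.

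**Techniques.** Freezing estimates on known pairs follows Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Our potential is in the spirit of local flow balancing (Awerbuch and Leighton, 1993). Lemma 6.1 is a version of the relation between star number and disagreement (Hanneke and Yang, 2015; Foster et al., 2021), and our confidence sets are those of Yatracos (1985). Lemma 6.4 uses observable operators as in Jin et al. (2020). Barycentric spanners (Awerbuch and Kleinberg, 2004) were used to explore POMDPs by Golowich et al. (2022). Comparing consecutive messages by secret fingerprints is a classical way to check computations and memories (Lipton, 1990; Blum et al., 1994).

## 3 Preliminaries

### 3.1 MDPs with Function Approximation

An MDP has a state space $\mathcal S$ of finite size $S$, a finite action space $\mathcal A$, an initial state $s_1$, known rewards $r_h(s,a)\in[0,1]$ and unknown kernels $P_1^\star,\dots,P_H^\star$ from a known class $\mathcal P$. We call $h$ the *layer* and write $z=(s,a)$. A *discrepancy* is a function
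$$\Delta_{P,P'}(z)=\mathrm{TV}\big(P(\cdot|z),P'(\cdot|z)\big),\qquad P,P'\in\mathcal P .$$

**Definition 3.1.** Pairs $z_1,\dots,z_j$ form a *$\xi$-star* if for each $i$ some discrepancy $\Delta_i$ satisfies $\Delta_i(z_i)>\xi$ and $\sum_{l\ne i}\Delta_i(z_l)\le\xi$.

**Assumption 3.2.** There is $d\ge1$ such that, for all $\xi\in(0,1)$, every $\xi$-star has size at most $d\log(3/\xi)$, and $\mathcal P$ has a $\xi$-net of size at most $(3/\xi)^d$ in the metric $\max_z\Delta_{P,P'}(z)$.

A star is an eluder sequence for the discrepancies (Russo and Van Roy, 2013), so an eluder dimension bound implies the first condition. Appendix B.4 verifies the assumption in two cases:

- *Linear mixture MDPs* (Ayoub et al., 2020), where $P(s'|z)=\langle\phi(z,s'),\theta\rangle$ with $\theta\in\mathbb R^d$.
- *Factored MDPs* with $F$ binary factors, each having at most $J$ configurations of its known parents. Here $d=F^2J$.

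### 3.2 Weakly Revealing POMDPs

A POMDP has $S$ hidden states, $A$ actions and $Y$ observations. The first state has law $\mu$. At layer $h$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$, receives a known reward $r_h(o_h)\in[0,1]$ and chooses $a_h$. Then $s_{h+1}\sim\mathbb T_{h,a_h}(\cdot|s_h)$. Policies may depend on the observed history.

**Assumption 3.3.** For some known $\alpha\in(0,1]$ and every $h$:

1. The $S$-th singular value of $\mathbb O_h\in\mathbb R^{Y\times S}$ is at least $\alpha$.
2. For every $s$, $\max_\pi\Pr^\pi(s_h=s)$ is either zero or at least $\alpha$. In the latter case $s$ is *reachable* at layer $h$.

The first condition is the weakly revealing condition of Liu et al. (2022).

### 3.3 Cooperative RL with Step-Level Communication

There are $M$ agents, each with an independent copy of the environment, and one server. Time passes in *ticks*. In one tick, each agent may do the following in order:

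1. Download from the server.
2. Abandon its episode and begin a new one.
3. Take one environment step.
4. Upload to the server.

Each item is optional, so agents may wait and may be at different layers. Messages and computation are free. An algorithm *learns in time $T$* if after $T$ ticks the server outputs a policy whose value is within $\epsilon$ of optimal.

## 4 The Proposed Algorithms

### 4.1 Observed States

Set
$$\gamma=M^{-1/5},\quad \xi=\frac{\gamma}{10H},\quad \zeta=\xi^2,\quad \epsilon_0=\frac{\epsilon}{4H},\quad n=\Big\lfloor\frac M{H^2}\Big\rfloor,\quad T=\lfloor6H+10H\log_MS\rfloor+1 .$$

**Confidence sets.** Let $\mathcal N$ be a $\zeta$-net of $\mathcal P$ as in Assumption 3.2. For $\bar P,\bar P'\in\mathcal N$, let $E(z)=\{s':\bar P(s'|z)>\bar P'(s'|z)\}$. A kernel $P$ *fits* transitions $(z_i,s_i')_{i\le n}$ if, for all such $E$,
$$\Big|\frac1n\sum_i\big(\mathbf 1[s_i'\in E(z_i)]-P(E(z_i)|z_i)\big)\Big|\le\zeta .$$
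Let $\mathcal V_h^t$ consist of the kernels in $\mathcal P$ that fit every batch uploaded from layer $h$ before tick $t$.

**Known pairs.** Let $\mathcal K_h^t$ be the set of $z$ with $\Delta_{P,P'}(z)\le\xi$ for all $P,P'\in\mathcal V_h^t$. These sets grow with $t$. When $z$ first becomes known, the server copies $\hat P_h(\cdot|z)$ from any member of $\mathcal V_h^t$ and never changes it. The *surrogate* at tick $t$ is the process that follows $\hat P$ and stops at its first unknown pair.

**Forecasts.** The server keeps a measure $m_h^t$ on $\mathcal S$ that forecasts where the agents at layer $h$ are. Always $m_1^t=\delta_{s_1}$, and initially $m_h^1\equiv\xi/S$ for $h\ge2$. For a randomized Markov policy $\pi$, put
$$e_h^\pi(s,a)=m_h^t(s)\pi_h(a|s),\qquad m_{h+1}^\pi(s')=\frac\xi S+\sum_{z\in\mathcal K_h^t}e_h^\pi(z)\hat P_h(s'|z).$$
The dependence on $t$ is suppressed. Every forecast has mass at most $1+H\xi\le2$.

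**Coverage.** The coverage of $z$ by a measure $e$ on pairs is
$$c(e,z)=\gamma+\inf_{\Delta:\ \Delta(z)>\xi}\ \sum_{z'}e(z')\min\{1,\Delta(z')/\xi\},$$
where $\Delta$ ranges over discrepancies and $\inf\emptyset=\infty$. If $z$ is unknown, this is a concave Lipschitz function of $e$. It lies in $[\gamma,3]$ when $e$ has mass at most 2.

**Objective.** An *escape path* is a path $(z_1,\dots,z_\ell)$ whose last pair is its only unknown pair. Let $\hat{\mathbb P}^\sigma$ be the law of the surrogate under a mixture $\sigma$ of deterministic policies. Let $\mathcal Q^t$ be the set of probability laws $Q$ on escape paths such that $Q\le\hat{\mathbb P}^\sigma/\epsilon_0$ for some $\sigma$. This set is a polytope. Define
$$\Phi_t(\pi,Q)=\mathbb E_Q\Big[\sum_{h=2}^{\ell}\log\frac{m_h^\pi(s_h)}{m_h^t(s_h)}+\log c(e_\ell^\pi,z_\ell)\Big].$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. The server chooses $\pi^t\in\arg\max_\pi\min_{Q\in\mathcal Q^t}\Phi_t(\pi,Q)$, or any policy if $\mathcal Q^t=\emptyset$.
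> 2. For each $h\in[H]$, a group of $n$ free agents starts an episode with *target* $h$.
> 3. Every busy agent downloads $\pi^t$ and takes one step with it.
> 4. Each group that has just acted at its target layer uploads those $n$ transitions and becomes free.
> 5. The server sets $m_h^{t+1}=m_h^{\pi^t}$ for $h\ge2$. It then updates the confidence sets and known pairs.
>
> Output an optimal policy of the final surrogate.

At most $\sum_hnh\le M$ agents are busy at once.

### 4.2 Hidden States

Fix an integer $R\ge1$ and let $\kappa=\max\{3,\lceil H^{1/R}\rceil\}$. Set
$$\Lambda=\frac{\sqrt S}\alpha,\quad\beta_i=\alpha\Big(\frac\alpha{2S}\Big)^i,\quad\xi'=\min\Big\{\frac{\beta_R}{2\Lambda},\frac\epsilon{2H}\Big\},\quad\zeta'=\frac{\xi'\beta_R}{4AH\Lambda^3},\quad n'=\Big\lceil\frac{Y^6}{\zeta'^2}\log\frac{2Y^3A^2H}\delta\Big\rceil .$$

For $j\in[H-2]$, *wave $j$* has $n'$ agents for each action pair $(a,a')$. They follow a policy $\rho_j$ up to layer $j$, play $a$ and $a'$, and upload $(o_j,o_{j+1},o_{j+2})$. A POMDP of the given size is *consistent* if it satisfies Assumption 3.3(1) and predicts each uploaded empirical law of triples within $\ell_1$ distance $\zeta'$.

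Every finite subset of an $S$-dimensional space contains a *barycentric spanner*: $S$ vectors, repetitions allowed, that express each member with coefficients in $[-1,1]$. A basis of maximal determinant in the span has this property.

> **Algorithm 2.** Wave $j$ acts at layer $h$ in tick $\kappa j-(j-h)$. Start with $i=j-1$ and the empty policy $\rho$. While $i>0$, do the following when the wave is at layer $j-i$:
> 1. Let $b=j-\lfloor i/\kappa\rfloor$, and choose any consistent POMDP.
> 2. Consider all deterministic policies $\sigma$ for layers $j-i,\dots,b-1$ that ignore earlier observations. For each, compute the chosen model's law of $o_b$ under $\rho$ followed by $\sigma$.
> 3. Let $\sigma_1,\dots,\sigma_S$ give a barycentric spanner of these laws. Each agent downloads them and follows a uniformly random one.
> 4. Append this mixture to $\rho$, and replace $i$ by $\lfloor i/\kappa\rfloor$.
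>
> The final $\rho$ is $\rho_j$. After the last wave, output an optimal policy of any consistent POMDP.

## 5 Main Results

Below, $C$ is a universal constant and $\epsilon,\delta\in(0,1/2]$.

### 5.1 Observed States

**Theorem 5.1 (Upper bound).** Let Assumption 3.2 hold and let $M\ge(2dH\log(S/\delta)/\epsilon)^C$. With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-optimal policy in time at most
$$7H+10H\,\frac{\log S}{\log M}.$$

**Theorem 5.2 (Lower bound).** Let $H\ge16$ and $S\ge4$. There is a family of linear mixture MDPs with $d=2$, two actions and at most $S$ states on which finding a $1/2$-optimal policy with probability $1/2$ takes time
$$\Omega\Big(H+H\,\frac{\min\{\log S,H\}}{\log(MH)}\Big).$$
If agents download only between episodes, it takes time $\Omega(H^2/\log(MH))$ already for $S=4$.

**Remark 5.3.** For $S\le2^H$ and $M$ as in Theorem 5.1, the optimal time is $\Theta(H+H\log_MS)$. The hard instances are also factored MDPs. So a system described by $F\le H$ bits is learned in $\Theta(1+F/\log M)$ episode lengths, however long the episodes are. For polynomial teams, mid-episode communication gives an unbounded worst-case gain when $\log S=o(H)$, and at most a logarithmic gain over $H^2$ when $\log S=\Omega(H)$.

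### 5.2 Hidden States

**Theorem 5.4 (Upper bound).** Let Assumption 3.3 hold, $H\ge3$ and $M\ge(SAYH/(\alpha\epsilon))^{CR}\log(1/\delta)$. With probability at least $1-\delta$, Algorithm 2 outputs an $\epsilon$-optimal policy in time at most $3H^{1+1/R}$. Each agent plays one episode, with at most $R$ downloads and one upload.

**Theorem 5.5 (Lower bound).** Let $H\ge16$ and let $p\ge H^2$ be prime. There is a family of POMDPs satisfying Assumption 3.3 with $S,Y\le p^4+2$, $A=p$ and $\alpha=p^{-2}$ on which finding a $1/2$-optimal policy with probability $1/2$ takes time at least
$$\tfrac1{24}\,H^{\,1+1/(8\log_pM+21)}.$$

**Corollary 5.6.** Consider POMDPs satisfying Assumption 3.3 with $S,A,Y,1/\alpha\le H^{10}$, and let $\epsilon=\delta=1/2$. For $k$ above a universal constant, the optimal time with $M=H^k$ agents is $H^{1+\Theta(1/k)}$, up to constant factors. For a large enough constant $C'$, time $C'H$ takes $2^{\Theta(\log^2H)}$ agents.

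*Proof.* Take $R=\Theta(k)$ in Theorem 5.4 and a prime $p\in[H^2,2H^2]$ in Theorem 5.5. ∎

**Remark 5.7.** If the states of these POMDPs were visible, Theorem 5.1 would give time $\mathcal O(H)$ with polynomially many agents. Weak revealing is known to preserve polynomial sample complexity (Liu et al., 2022). Theorem 5.5 shows that it does not preserve near-linear parallel time.

## 6 Overview of the Analysis

### 6.1 Technical Challenges

An agent that starts at tick $t$ executes $\pi_1^t,\pi_2^{t+1},\pi_3^{t+2},\dots$, a diagonal of the server's array of policies. Each $\pi^t$ may explore well while this diagonal is useless, because its early actions served a goal that has since been abandoned.

Algorithm 2 handles this directly. It redirects each wave $R$ times and loses a polynomial factor of the wave each time. Theorem 5.5 shows that this compounding is unavoidable when states are hidden. For observed states we avoid it by analyzing all diagonals together.

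### 6.2 Key Ingredients of the Proof

Let $\Sigma=8d\log(3/\xi)\log_2(6/\gamma)$.

**Lemma 6.1 (Few pairs are poorly covered).** Every measure $e$ of mass at most 2 satisfies $\sum_ze(z)/c(e,z)\le\Sigma$.

**Lemma 6.2 (One tick).** For all $t$ and $Q\in\mathcal Q^t$, we have $\Phi_t(\pi^t,Q)\ge-\log(H\Sigma/\epsilon_0)$.

This bound does not involve $S$. It says that one policy serves every escape route at once: either the end of the route is well covered, or the logarithm of the forecast grows along it.

**Lemma 6.3 (Covered pairs become known).** With probability at least $1-\delta$, the following hold for all $h$ and $t\le T$:

1. $P_h^\star\in\mathcal V_h^{t+1}$.
2. $c(e_h^{\pi^t},z)\le2\gamma$ for every $z\notin\mathcal K_h^{t+1}$.

The end of a route can become known at most $H$ times. In each other tick the summed logarithms grow by order $\log M$ on average, and their total range is of order $H\log(SM)$. This gives Theorem 5.1.

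For hidden states, call $\rho$ a *$\beta$-cover* of layer $h$ if it visits each reachable state of that layer with probability at least $\beta$. The next two lemmas assume that the true POMDP is consistent.

**Lemma 6.4 (Prediction).** Suppose each wave $j\le\max\{1,b-2\}$ has uploaded, and its $\rho_j$ is a $\beta_R$-cover of layer $j$. Then every consistent POMDP predicts the law of $o_{1:b}$ under every policy within $\ell_1$ distance $\xi'$.

**Lemma 6.5 (Redirection).** Suppose the conclusion of Lemma 6.4 holds for $b$, and $1\le l\le R$. One iteration of Algorithm 2 turns a $\beta_{l-1}$-cover of the current layer into a $\beta_l$-cover of layer $b$.

**Why hidden states are harder.** In the instance for Theorem 5.5, the agent must predict future secrets at many distances and keep retyping its predictions. The environment stores only a hidden fingerprint of the list. Revising the list is almost always fatal, so no agent in a polynomial team survives more than a constant number of revisions. A fast algorithm needs one revision at each distance scale.

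## 7 Conclusion and Future Work

We determined the parallel time of cooperative RL up to a constant factor for linear mixture and low eluder dimension models with $S\le2^H$. For weakly revealing POMDPs with reachable states, we determined it up to a constant in the excess exponent.

Our algorithms are not computationally efficient, and we did not optimize the polynomial team sizes. It remains open whether Theorem 5.4 holds without reachability. The lower bound uses a revealing parameter that is polynomially small in $H$, and the case of a constant parameter is also open.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 5.1

We have $\Sigma=\mathcal O(d\log^2(MH))$, $\log|\mathcal N|=\mathcal O(d\log(MH))$ and $2n\zeta^2\ge M^{1/5}/(10^4H^6)$. For $C$ large enough it follows that
$$\gamma\le\frac1{30H},\qquad\gamma^{-1/2}\ge\frac{2H\Sigma}{\epsilon_0},\qquad4HT|\mathcal N|^2e^{-2n\zeta^2}\le\delta.\tag{1}$$
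Work on the event of Lemma 6.3.

Suppose some deterministic policy $\sigma$ meets an unknown pair with probability at least $\epsilon_0$ in the final surrogate. Let $Q^\star$ be the law of its path conditioned on this event. For such a path, let $\ell_t$ be the first $h$ with $z_h\notin\mathcal K_h^t$. Then $\ell_1\le\dots\le\ell_{T+1}\le H$.

Let $Q^t$ be the law of $(z_1,\dots,z_{\ell_t})$ under $Q^\star$. This prefix uses only kernels that were frozen by tick $t$. Hence $Q^t\le\hat{\mathbb P}^\sigma/\epsilon_0$ in the surrogate of tick $t$, and $Q^t\in\mathcal Q^t$. Summing Lemma 6.2 over $t$ gives
$$-T\log\frac{H\Sigma}{\epsilon_0}\le\mathbb E_{Q^\star}\Big[\sum_{h=2}^H\ \sum_{t\le T:\,\ell_t\ge h}\log\frac{m_h^{t+1}(s_h)}{m_h^t(s_h)}+\sum_{t=1}^T\log c(e_{\ell_t}^{\pi^t},z_{\ell_t})\Big].$$

We bound the right side for each path. The set $\{t:\ell_t\ge h\}$ is an interval, so each inner sum telescopes. Forecasts lie in $[\xi/S,2]$, so the double sum is at most $H\log(2S/\xi)$.

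If $\ell_{t+1}=\ell_t$, the coverage is at most $2\gamma$ by Lemma 6.3. There are at most $H$ other ticks, and in those it is at most 3. The last sum is therefore at most $T\log(2\gamma)+H\log(3/(2\gamma))$. Rearranging,
$$T\log\frac{\epsilon_0}{2\gamma H\Sigma}\le H\log\frac{30HS}{\gamma^2}.$$
By (1), $\frac T2\log\frac1\gamma\le H(\log S+3\log\frac1\gamma)$. This means $T\le6H+10H\log_MS$, contrary to the choice of $T$.

So every deterministic policy escapes the final surrogate with probability below $\epsilon_0$. On known pairs, $\hat P_h$ is within $\xi$ of $P_h^\star$ in total variation. By coupling, the true and surrogate values of any such policy differ by at most $H(H\xi+\epsilon_0)$. By (1), $H\xi\le\epsilon_0$, so this is at most $\epsilon/2$. The output is therefore $\epsilon$-optimal. ∎

### A.2 Proof of Theorem 5.4

The policy $\rho_j$ depends only on uploads of earlier waves. Given these, the samples of wave $j$ for each action pair are independent and identically distributed. Apply Hoeffding's inequality with accuracy $\zeta'/Y^3$ to each triple of observations. With probability at least $1-\delta$, the true POMDP is consistent throughout.

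Wave $j'$ uploads in tick $\kappa j'+1$. Consider a download by wave $j\ge2$ in tick $\kappa j-i$, with $b=j-\lfloor i/\kappa\rfloor$. For $j'\le b-2$,
$$\kappa j'+1\le\kappa j-\kappa\lfloor i/\kappa\rfloor-2\kappa+1<\kappa j-i .$$
Wave 1 has also uploaded, because wave $j$ starts in tick $(\kappa-1)j+1\ge\kappa+2$.

Since $j-1<\kappa^R$, wave $j$ makes at most $R$ iterations. The empty policy is a $\beta_0$-cover of layer 1. By induction on $j$, Lemmas 6.4 and 6.5 show that each $\rho_j$ is a $\beta_R$-cover of layer $j$.

All waves finish by tick $\kappa H\le3H^{1+1/R}$. Lemma 6.4 with $b=H$ then bounds the value error of every policy by $H\xi'\le\epsilon/2$. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 6.1

Let $\mathfrak s$ be the largest size of a $\xi$-star. Fix $\lambda>0$, let $W=\{z:c(e,z)<\lambda\}$, and suppose $e(W)>0$. Each $z\in W$ has a discrepancy $\Delta_z$ with
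$$\Delta_z(z)>\xi,\qquad\sum_{z'}e(z')\min\{1,\Delta_z(z')/\xi\}<\lambda .$$

Draw $z_1,\dots,z_{2\mathfrak s+1}$ independently from $e$ conditioned on $W$. Call $i$ *good* if $\sum_{l\ne i}\min\{1,\Delta_{z_i}(z_l)/\xi\}<1$. By Markov's inequality, $i$ is bad with probability at most $2\mathfrak s\lambda/e(W)$.

For a good index no term is truncated, so the good points form a $\xi$-star. Hence at least $\mathfrak s+1$ indices are bad. By symmetry each is bad with probability above $1/2$, and so $e(W)\le4\mathfrak s\lambda$.

The finite values of $c$ lie in $[\gamma,3]$. This range is covered by at most $\log_2(6/\gamma)$ intervals $[\lambda/2,\lambda)$, and each contributes at most $8\mathfrak s$ to the sum. ∎

### B.2 Proof of Lemma 6.2

Both $e_h^\pi$ and $m_{h+1}^\pi$ are affine in $\pi_h$. Thus $\Phi_t$ is continuous, concave in $\pi$ and linear in $Q$, on compact convex sets. By the minimax theorem it suffices to find a suitable $\pi$ for each fixed $Q\in\mathcal Q^t$.

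Define
$$q_h(s)=Q(\ell\ge h,s_h=s),\qquad q_h(z)=Q(\ell\ge h,z_h=z).$$
For known $z$ with $q_h(z)>0$, let $q_h(\cdot|z)$ be the conditional law of $s_{h+1}$. Take $\pi_h(a|s)=q_h(s,a)/q_h(s)$ wherever $q_h(s)>0$, and write $e_h=e_h^\pi$. Then the state measures satisfy
$$\mathrm{KL}(q_h\|m_h^t)=\sum_zq_h(z)\log\frac{q_h(z)}{e_h(z)}.$$
Let $X_h$ be the part of this sum over unknown $z$, and put
$$K_h=\sum_{z\in\mathcal K_h^t}q_h(z)\,\mathrm{KL}\big(q_h(\cdot|z)\,\|\,\hat P_h(\cdot|z)\big).$$

We have $q_{h+1}=\sum_{z\in\mathcal K_h^t}q_h(z)q_h(\cdot|z)$ and $m_{h+1}^\pi\ge\sum_{z\in\mathcal K_h^t}e_h(z)\hat P_h(\cdot|z)$. The log-sum inequality gives
$$\mathrm{KL}(q_{h+1}\|m_{h+1}^\pi)\le\mathrm{KL}(q_h\|m_h^t)-X_h+K_h .$$
Sum over $h\in[H]$, using $q_1=m_1^t$ and $q_{H+1}=0$. The terms $\sum_sq_h(s)\log q_h(s)$ cancel, leaving
$$\mathbb E_Q\sum_{h=2}^\ell\log\frac{m_h^\pi(s_h)}{m_h^t(s_h)}\ge\sum_hX_h-\sum_hK_h .\tag{2}$$

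Expand $\mathrm{KL}(Q\|\hat{\mathbb P}^\sigma)\le\log(1/\epsilon_0)$ by the chain rule. The action terms are nonnegative. By convexity, the transition term at layer $h$ is at least $K_h$. Hence $\sum_hK_h\le\log(1/\epsilon_0)$.

Finally, the numbers $q_h(z)$ over all layers and unknown pairs sum to one. Jensen's inequality and Lemma 6.1 give
$$\sum_hX_h+\mathbb E_Q\log c(e_\ell,z_\ell)=-\mathbb E_Q\log\frac{e_\ell(z_\ell)}{q_\ell(z_\ell)\,c(e_\ell,z_\ell)}\ge-\log(H\Sigma).$$
Combining this with (2) proves the lemma. ∎

### B.3 Proof of Lemma 6.3

For $t\ge h$, let $w_h^t$ be the true law of $s_h$ under $\pi_1^{t-h+1},\dots,\pi_{h-1}^{t-1}$. For $t<h$, let $w_h^t=0$.

*Concentration.* The group that uploads from layer $h$ in tick $t$ has uploaded nothing earlier in its episode. The policies it follows are therefore independent of that episode's randomness. Given these policies, its $n$ transitions are independent, with $z_i\sim w_h^t\otimes\pi_h^t$.

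By Hoeffding's inequality and (1), with probability at least $1-\delta$ every batch has two properties. First, $P_h^\star$ fits it, which proves part 1. Second, the empirical mean of $\Delta_{\bar P,\bar P'}$ is within $\zeta$ of its expectation for all $\bar P,\bar P'\in\mathcal N$.

Take $P,P'\in\mathcal V_h^{t+1}$, with net approximants $\bar P,\bar P'$ and the corresponding sets $E$. Both $P$ and $P'$ fit the batch, so
$$\frac1n\sum_i\Delta_{\bar P,\bar P'}(z_i)=\frac1n\sum_i(\bar P-\bar P')(E(z_i)|z_i)\le4\zeta .$$
Passing to the expectation and back to $P,P'$ gives
$$\sum_{s,a}w_h^t(s)\pi_h^t(a|s)\Delta_{P,P'}(s,a)\le7\zeta.\tag{3}$$
This also holds trivially when $t<h$.

*Forecasts.* We claim that for every $g:\mathcal S\to[0,1]$,
$$\langle m_h^t,g\rangle\le\langle w_h^t,g\rangle+3(h-1)\xi.\tag{4}$$
This is immediate if $h=1$ or $t=1$. For the induction step, let $g'(s)=\sum_{a,s'}\pi_h^t(a|s)P_h^\star(s'|s,a)g(s')$. The floor adds mass $\xi$. Replacing $\hat P_h$ by $P_h^\star$ costs at most $2\xi$. Including the unknown pairs only increases the sum. Thus
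$$\langle m_{h+1}^{t+1},g\rangle\le\langle m_h^t,g'\rangle+3\xi .$$
Since $\langle w_h^t,g'\rangle=\langle w_{h+1}^{t+1},g\rangle$, the claim follows.

*Conclusion.* If $z\notin\mathcal K_h^{t+1}$, some $P,P'\in\mathcal V_h^{t+1}$ have $\Delta_{P,P'}(z)>\xi$. Apply (4) to $g(s)=\sum_a\pi_h^t(a|s)\min\{1,\Delta_{P,P'}(s,a)/\xi\}$, and then use (3):
$$c(e_h^{\pi^t},z)\le\gamma+7\zeta/\xi+3H\xi\le2\gamma.\qquad∎$$

### B.4 The Examples of Section 3.1

For linear mixtures, $\Delta_{P,P'}(z)=\|\theta-\theta'\|_z$ for a seminorm $\|\cdot\|_z$ on $\mathbb R^d$. Given a star, let $v_i$ be the parameter difference for $\Delta_i$. Choose linear functionals with $|f_i|\le\|\cdot\|_{z_i}$ and $f_i(v_i)=\Delta_i(z_i)$. The matrix $(f_l(v_i))_{i,l}$ is strictly diagonally dominant and has rank at most $d$, so the star has at most $d$ points. The valid parameters have diameter at most 1 in $\max_z\|\cdot\|_z$, and the volume bound gives the net.

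For factored MDPs, each $\Delta_i$ exceeds $\xi/F$ on some factor at $z_i$. Assign to $i$ this factor and its parent configuration at $z_i$. Any $l$ with the same assignment has $\Delta_i(z_l)>\xi/F$. So each of the $FJ$ assignments is used at most $F$ times. Rounding the $FJ$ parameters to precision $\xi/F$ gives the net. ∎

### B.5 Proof of Lemma 6.4

It suffices to consider deterministic policies. Note that $\|\mathbb O_h^+x\|_1\le\Lambda\|x\|_1$. Define
$$\mathbf B_h(o,a)=\mathbb O_{h+1}\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o|\cdot))\,\mathbb O_h^+,\qquad u_1=\mathbb O_1\mu,\qquad u_{h+1}=\mathbf B_h(o_h,a_h)u_h .$$
Then $u_h$ is the vector $\Pr(o_{1:h-1},o_h=\cdot)$. Hats will denote the consistent model.

Since $\mathbb O^+\mathbb O=I$, a product of operators collapses to one pseudoinverse followed by a stochastic map. Hence, for any vector $x$ and any continuation policy,
$$\sum_{o_h,\dots,o_{b-1}}\|\hat{\mathbf B}_{b-1}\cdots\hat{\mathbf B}_hx\|_1\le\Lambda\|x\|_1.\tag{5}$$

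Fix $2\le h\le b-1$ and actions $a,a'$. Let $q$ be the law of $s_{h-1}$ under $\rho_{h-1}$, and put
$$\mathbf y(s)=\mathbb O_h\mathbb T_{h-1,a}(\cdot|s),\qquad\mathbf v(o^-)=\sum_sq(s)\mathbb O_{h-1}(o^-|s)\mathbf y(s).$$
The vectors $\mathbf v(o^-)$ and $\mathbf B_h(o,a')\mathbf v(o^-)$ give the laws of the first two and of all three observations uploaded by wave $h-1$. The two models agree on both within $2\zeta'$. The triangle inequality and the one-step case of (5) give
$$\sum_{o^-,o}\|(\hat{\mathbf B}_h-\mathbf B_h)(o,a')\mathbf v(o^-)\|_1\le2\zeta'+2\Lambda\zeta'\le4\Lambda\zeta'.$$
Now $q(s)\mathbf y(s)=\sum_{o^-}\mathbb O_{h-1}^+(s,o^-)\mathbf v(o^-)$, with coefficients at most $\Lambda$ in absolute value. So for reachable $s$,
$$\sum_o\|(\hat{\mathbf B}_h-\mathbf B_h)(o,a')\mathbf y(s)\|_1\le4\Lambda^2\zeta'/\beta_R .$$

Under any policy, $u_h=\sum_s\Pr(o_{1:h-1},s_{h-1}=s)\,\mathbf y(s)$, where $\mathbf y$ is taken with $a=a_{h-1}$. These weights sum to one over histories and reachable states. Summing over the $A$ choices of $a'$,
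$$\sum_{o_{1:h}}\|(\hat{\mathbf B}_h-\mathbf B_h)u_h\|_1\le4A\Lambda^2\zeta'/\beta_R.\tag{6}$$
For $h=1$, apply the same triangle inequality to the first two observations of wave 1, with $u_1$ in place of $\mathbf v$. This gives (6) and $\|\hat u_1-u_1\|_1\le2\zeta'$.

Finally,
$$\hat u_b-u_b=\hat{\mathbf B}_{b-1}\cdots\hat{\mathbf B}_1(\hat u_1-u_1)+\sum_{h=1}^{b-1}\hat{\mathbf B}_{b-1}\cdots\hat{\mathbf B}_{h+1}(\hat{\mathbf B}_h-\mathbf B_h)u_h .$$
By (5) and (6), the total error is at most $4AH\Lambda^3\zeta'/\beta_R=\xi'$. ∎

### B.6 Proof of Lemma 6.5

Let $h$ be the current layer, and let $q^\sigma$ be the true law of $s_b$ under $\rho$ followed by $\sigma$. Fix $s'$ reachable at layer $b$, and a deterministic policy that reaches it with probability at least $\alpha$. For some value of $(o_{1:h-1},s_h)$ of positive probability, the conditional probability of $s'$ is at least $\alpha$. Let $\sigma$ be the policy's continuation after this $o_{1:h-1}$. The state $s_h$ is reachable, so $q^\sigma(s')\ge\alpha\beta_{l-1}=2S\beta_l$.

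Express the predicted law of $o_b$ under $\sigma$ in the spanner. Replace each predicted law by the true one, and apply $\mathbb O_b^+$. This yields
$$q^\sigma(s')\le\sum_{i=1}^Sq^{\sigma_i}(s')+(S+1)\Lambda\xi'\le\sum_{i=1}^Sq^{\sigma_i}(s')+S\beta_l .$$
The uniform mixture therefore reaches $s'$ with probability at least $\beta_l$. ∎

## Appendix C. Lower Bounds

In both proofs we may assume $T\le H^2$. Indexing episodes by agent and starting tick, there are then at most $MH^2$ of them. We draw the instance at random and bound the average success probability.

### C.1 Proof of Theorem 5.2

Let $D=\min\{\lfloor\log_2S\rfloor-1,\lfloor H/2\rfloor\}$. A state is a queue $(x_1,\dots,x_D)\in\{0,1\}^D$, initially zero, together with a bit saying whether the agent is alive. Under the kernel $P^b$, action $a\in\{0,1\}$ changes the queue to $(x_2,\dots,x_D,a)$, and the agent dies permanently if $x_1\ne b$.

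Use $P^{\theta_h}$ for $D<h<H$, where the $\theta_h$ are independent uniform bits, and use $P^0$ elsewhere. This is a linear mixture of $P^0$ and $P^1$. The only reward is 1 for being alive at layer $H$. Surviving layer $h$ requires $a_{h-D}=\theta_h$, and the optimal value is 1.

Let $t_h$ be the first tick in which a live agent acts at layer $h$. The actions chosen up to and including tick $t_h$ are independent of $\theta_h,\theta_{h+1},\dots$. Put $k=\lceil\log_2(8MH^3)\rceil$. By a union bound, with probability at least $7/8$ there is no episode and no $h$ with $t_h\le T$ for which the actions tested at layers $h,\dots,h+k-1$ are all chosen by tick $t_h$ and all correct. Call this the good event.

The agent defining $t_{h+k}$ chose those $k$ actions correctly, by tick $t_{h+k}-D$. So on the good event $t_{h+k}>t_h+D$ for $h>D$. If also $t_{H-3}\le T$, then
$$T\ge\max\big\{H-3,\ D\lfloor(H-D-4)/k\rfloor\big\}=\Omega(H+HD/k).$$

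If instead $t_{H-3}>T$, the last three secrets are independent of the output. Its conditional expected value is at most $1/8$, so it is $1/2$-optimal with probability at most $1/4$. Since $1/8+1/4<1/2$, the displayed bound must hold.

Now suppose downloads occur only between episodes, and take $D=1$. Once the private coins are fixed, the actions an agent will take while alive are determined when its episode starts. We may treat them as chosen then. The same argument gives $t_{h+k}>t_h+h$, and summing gives $T=\Omega(H^2/k)$. ∎

### C.2 Proof of Theorem 5.5

Put
$$k=\Big\lceil\frac{\log(24MH^2)}{\log(p/H)}\Big\rceil,\qquad L=4k,\qquad\lambda=\Big\lfloor\tfrac12H^{1/(L+1)}\Big\rfloor .$$
Since $p\ge H^2\ge256$, we have $L+1\le8\log_pM+21$. It suffices to prove $T\ge H^{1+1/(L+1)}/24$.

If $\lambda<2$, this bound is below $H/6$. It then follows from a fully observed two-state instance in which one secret action must be played at layer $H-1$. So assume $\lambda\ge2$, and let
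$$B=L(\lambda+1),\qquad G=\lfloor(H-1)/B\rfloor .$$
From $H\ge(2\lambda)^{L+1}\ge8L\lambda^{L+1}$ we get $G\ge4\lambda^L$ and $GB\ge H/2$.

**Step 1: the instance.** Actions are elements of $\mathbb F_p$. Draw independent uniform secrets $\theta_1,\dots,\theta_G\in\mathbb F_p$. Divide the first $GB$ layers into $G$ blocks of length $B$.

Let $v(j)$ be the largest $v\le L-1$ such that $\lambda^v$ divides $j$, and define
$$J_g=\{j\in[G]:g\le j\le g+\lambda^{v(j)+1}\}.$$
Each value of $v(j)$ contributes at most $\lambda+1$ elements, so $|J_g|\le B$. Also $g\in J_g$ and $J_g\setminus\{g\}\subseteq J_{g+1}$ for $g<G$.

Assign each $j\in J_g$ its own layer in block $g$, with $j=g$ last. The action at that layer is the agent's *prediction* $y_j^g$ of $\theta_j$. Other actions are ignored. Number the elements of $J_g\setminus\{g\}$ as $j_0,j_1,\dots$, and define
$$f_g[y](X)=\sum_iy_{j_i}X^i .$$

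At the start of block $g$ of each episode, the environment draws a fresh uniform seed $x_g\in\mathbb F_p$. At the last step of the block, the agent moves to an absorbing dead state unless
$$y_g^g=\theta_g\qquad\text{and}\qquad f_{g-1}[y^g](x_{g-1})=f_{g-1}[y^{g-1}](x_{g-1}).$$
The second test is omitted for $g=1$.

A live hidden state holds four field elements: $x_{g-1}$, $x_g$, the running difference in the second test, and the running value of $f_g[y^g](x_g)$. Hence $S=p^4+1$. After block $G$ all live states merge into one.

At each layer before $H$, the observation is the hidden state with probability $1/p$, and a blank otherwise. We call the first outcome a *leak*. At layer $H$ the state is always shown, and the only reward is 1 if it is live. Predicting correctly throughout has value 1.

**Step 2: Assumption 3.3.** Each emission matrix contains $I/p$ or $I$ as a submatrix, so its $S$-th singular value is at least $1/p$.

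A reachable live state in block $g$ is determined by at most two seeds, a list $y^{g-1}$ and a prefix of $y^g$. Consider the policy that, in all earlier blocks, predicts $\theta_j$ for $j<g$ and $y_j^{g-1}$ for $j\ge g$, and then types this prefix. It survives surely, and the seeds match with probability at least $p^{-2}$. The dead state and the merged state, when reachable, are reachable with probability 1.

**Step 3: no episode is often fortunate.** Let $t_g$ be the first tick in which a live agent takes the last step of block $g$, and let $t_0=0$. For a given episode:

- Index $j$ is *lucky* if $t_j\le T$ and the episode correctly predicts $\theta_j$ in some tick up to $t_j$.
- Block $g\ge2$ is *revised* if the episode survives it although $y^g$ and $y^{g-1}$ differ on $J_{g-1}\setminus\{g-1\}$.

**Lemma C.1.** With probability at least $7/8$, every episode has fewer than $L$ lucky indices and revised blocks in total.

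*Proof.* Sample each random variable only when it is first needed. Then $\theta_j$ is drawn in tick $t_j$, after that tick's actions are chosen. A seed is drawn when it first leaks or is tested. Fix an episode.

First, it has $k$ or more leaks with probability at most $(H/p)^k$.

Second, fix $k$ layers that predict distinct secrets. Whenever one of these secrets is drawn, it matches a prediction already made at the corresponding layer with conditional probability at most $1/p$. A union bound over the layers shows that $k$ lucky indices occur with probability at most $(H/p)^k$.

Third, call block $g$ *sealed* if the episode has no leak in blocks $g-1$ and $g$. For a sealed block, $x_{g-1}$ is drawn after both lists are typed. If they differ, survival requires $x_{g-1}$ to be a root of a nonzero polynomial of degree below $B$. This has conditional probability at most $B/p$. So $k$ sealed revised blocks occur with probability at most $G^k(B/p)^k\le(H/p)^k$.

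Each leak unseals at most two blocks. Outside these three events, the total count is at most $4(k-1)<L$. A union bound over episodes gives failure probability at most $3MH^2(H/p)^k\le1/8$. ∎

**Step 4: a fast algorithm needs such an episode.** Suppose $t_G\le T\le\lambda GB/4$. Choose $g\in\{0,\dots,G\}$ to minimize $t_g-\lambda Bg/2$. Comparing with $G$ gives $g\ge G/2\ge2\lambda^L$. Comparing with $j\le g$ gives
$$t_j\ge t_g-\lambda B(g-j)/2.\tag{7}$$

Consider an episode that defines $t_g$. For each $v=0,\dots,L-1$, let $j$ be the multiple of $\lambda^v$ with $\lambda^v\le g-j<2\lambda^v$, and let $g'=g-\lambda^{v+1}$. Then $1\le g'<j<g$. Since $v(j)\ge v$, the index $j$ belongs to each of $J_{g'},\dots,J_j$.

The episode takes at most one step per tick. By (7), it therefore finished block $g'$ no later than tick
$$t_g-B\lambda^{v+1}\le t_g-\lambda B(g-j)/2\le t_j .$$
It also survived block $j$, so $y_j^j=\theta_j$. If $y_j^{g'}=\theta_j$, then $j$ is lucky. Otherwise some block in $(g',j]$ is revised.

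In either case the interval $(g-\lambda^{v+1},\,g-\lambda^v]$ contains a lucky index or a revised block. These $L$ intervals are disjoint, so the event of Lemma C.1 fails.

**Step 5: conclusion.** If $T\le\lambda GB/4$, then $t_G>T$ with probability at least $7/8$. Given $t_G>T$, the secret $\theta_G$ is uniform and independent of the output. The output then has expected value at most $1/p$, and is $1/2$-optimal with probability at most $2/p$. The total success probability is at most $1/8+2/p<1/2$.

Since $\lambda\ge2$, we have $\lambda\ge\frac13H^{1/(L+1)}$. Every successful algorithm therefore satisfies
$$T>\frac{\lambda GB}4\ge\frac{\lambda H}8\ge\frac1{24}H^{1+1/(L+1)}.\qquad∎$$
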